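# Sharp stability of the high-order proximal point algorithm with respect to the starting point and its application

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a monotone variational inequality has several solutions, the proximal point algorithm (PPA) selects one of them, and the selection is a nonexpansive function of the starting point. This paper determines what replaces this property for the $p$th-order PPA ($p>1$). If a starting point within distance $R$ of the solution set is moved by $\delta$, the limit moves by $O(R/\log(R/\delta))$, uniformly in the dimension. For convex minimization, and hence for the multiplier of the $p$th-order augmented Lagrangian method (ALM), the bound improves to $O(R/\log^3(R/\delta))$. Examples in $\mathbb R^3$ and $\mathbb R^2$, respectively, show that both orders are attained. Even for a fixed problem, the limit need not be a Hölder function of the starting point.

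## 1. Introduction

The question studied here is prompted by the work of Gao and Geng [4], who carried Nesterov's high-order proximal point method [9] over to the monotone variational inequality (VI) problem. Given a closed convex set $\Omega\subseteq\mathbb R^n$ and a continuous monotone mapping $F$, this problem asks for $x^*\in\Omega$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\Omega .$$
Equivalently, $0\in\mathcal M(x^*)$, where $\mathcal M=F+N_\Omega$ and $N_\Omega$ is the normal cone. We allow $\mathcal M$ to be any maximal monotone operator whose zero set $\Omega^*$ is nonempty. The $p$th-order PPA reads
$$\|x^{k-1}-x^k\|^{p-1}(x^{k-1}-x^k)\in\lambda\mathcal M(x^k),\qquad \lambda>0. \tag{1.1}$$
Its residual is $O(1/k^{p/2})$ [4], and its iterates converge to a solution, which we denote by $P(x^0)$.

In [4], (1.1) is called a contraction method, because every step approaches every solution. For $p=1$ more is true: two runs never move apart, so
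$$\|P(x^0)-P(y^0)\|\le\|x^0-y^0\|. \tag{1.2}$$
We ask how much of (1.2) survives when $p>1$. For the $p$th-order ALM, this is the question of how strongly the computed Lagrange multiplier depends on the initial guess.

The iteration (1.1) is an instance of Luque's nonlinear PPA [8]. Laude and Patrinos [7] prove its convergence under summable errors, and Oikonomidis et al. [10] obtain rates for the associated inexact ALM. These results concern the approach to the solution set and do not compare the limits of two runs. The regularity of a single high-order step is studied in [2, 5], but one-step moduli deteriorate under iteration. Kobayashi's inequality [11] compares classical proximal runs with different step sizes. Its error term contains the sum of the squared step sizes, which diverges for (1.1).

The closest earlier results concern other algorithms. Exponential sensitivity to the starting point was proved for the accelerated gradient method by Attia and Koren [1], and for mirror descent by Vansover-Hager et al. [14]. In the latter case, as here, the local metric varies along the run. To our knowledge, no modulus of continuity of $P$ has been given for any $p>1$.

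In this work, we find the worst-case modulus up to constants depending only on $p$. Suppose that
$$\operatorname{dist}(x^0,\Omega^*)\le R,\qquad \|x^0-y^0\|\le\delta,\qquad 0<\delta\le R/2. \tag{1.3}$$
Taking the supremum over all problems and starting points satisfying (1.3), we prove that for every $p>1$
$$\sup\|P(x^0)-P(y^0)\|\asymp
\begin{cases}
\dfrac{R}{\log(R/\delta)}&\text{for monotone operators on }\mathbb R^n,\ n\ge3,\\[3mm]
\dfrac{R}{\log^3(R/\delta)}&\text{for subdifferentials on }\mathbb R^n,\ n\ge2 .
\end{cases} \tag{1.4}$$
Thus the selected solution is always a continuous function of the starting point. However, fixing it to within $\varepsilon R$ can require on the order of $1/\varepsilon$ correct digits of the starting point, or $\varepsilon^{-1/3}$ digits in the convex case. For $p=1$, order $\log(1/\varepsilon)$ digits suffice.

Section 2 fixes the notation. Section 3 proves the first upper bound in (1.4). Section 4 proves the second and applies it to the $p$th-order ALM. Section 5 constructs the matching examples and then treats a fixed problem.

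## 2. Preliminaries and notation

Throughout, $p>1$ is fixed and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $p$ and may change from line to line. Put
$$\varphi(u)=\|u\|^{p-1}u .$$
The operator $z\mapsto\lambda\mathcal M(z)+\varphi(z-x)$ is maximal monotone, strictly monotone and coercive. It therefore has exactly one zero $T(x)$ (see [3]), and (1.1) means $x^k=T(x^{k-1})$. We absorb $\lambda$ into $\mathcal M$ and take $\lambda=1$. Replacing $\mathcal M$ by $t^p\mathcal M(\cdot/t)$ multiplies every run by $t>0$. We call this *scaling by $t$*.

For two runs $\{x^k\}$ and $\{y^k\}$, write $w_k=y^k-x^k$ and
$$u_k=x^{k-1}-x^k,\quad s_k=\|u_k\|,\quad g_k=\varphi(u_k)\in\mathcal M(x^k),$$
$$v_k=y^{k-1}-y^k,\quad r_k=\|v_k\|,\quad h_k=\varphi(v_k)\in\mathcal M(y^k).$$
When $s_k>0$, let $e_k=u_k/s_k$.

We recall two estimates from [4, Section 3]. For $x^*\in\Omega^*$, monotonicity gives $\langle u_k,x^k-x^*\rangle\ge0$, so
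$$\|x^k-x^*\|^2\le\|x^{k-1}-x^*\|^2-s_k^2. \tag{2.1}$$
Hence $g_k\to0$, every cluster point lies in $\Omega^*$, and by (2.1) the whole run converges. Monotonicity also gives $\langle g_k-g_{k+1},u_{k+1}\rangle\ge0$. If $s_{k+1}>0$, this says $s_{k+1}^p\le s_k^p\langle e_k,e_{k+1}\rangle$. So $\{s_k\}$ is nonincreasing, and
$$\|e_{k+1}-e_k\|^2\le2\big(1-(s_{k+1}/s_k)^p\big)\le2p\log(s_k/s_{k+1}). \tag{2.2}$$

For a unit vector $e$, define $G_e=I+(p-1)ee^T$ and $\|w\|_e^2=\langle G_ew,w\rangle$. The Jacobian of $\varphi$ at $u\ne0$ is $\|u\|^{p-1}G_{u/\|u\|}$. Since $\|G_e-G_{e'}\|\le p\|e-e'\|$, we have
$$\|w\|^2\le\|w\|_e^2\le p\|w\|^2,\qquad \|w\|_{e'}^2\le(1+p\|e-e'\|)\|w\|_e^2. \tag{2.3}$$

Finally, for $S>0$ we call
$$J(S)=\{k\ge1:\ S<s_k\le2S\}$$
a *stage* of the run $\{x^k\}$. It is a finite, possibly empty, set of consecutive integers.

## 3. Stability analysis of the pth-order PPA

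We compare two runs in two ways. While the steps are long, we compare iterates with the same index. Once the steps are short, we compare iterates at the same accumulated step size. We begin with the second comparison.

**Lemma 3.1.** *Any two runs of (1.1) satisfy*
$$\|P(x^0)-P(y^0)\|^2\le\|x^0-y^0\|^2+\tfrac12p\,3^{p-1}s_1r_1 .$$

*Proof.* Give the $k$th step of the first run the duration $\ell_k=s_k^{1-p}$, or $\ell_k=1$ if $s_k=0$. Then $u_k=\ell_kg_k$. Since $s_k\to0$, consecutive intervals $I_k$ of lengths $\ell_k$ fill $[0,\infty)$. On $I_k$ put $X(t)=x^k+\alpha(t)u_k$, where $\alpha$ decreases linearly from $1$ to $0$. The curve $X$ is continuous, starts at $x^0$ and tends to $P(x^0)$. Regard $u,s,g$ as step functions of $t$, so that $X'=-g$. Define $Y,\tilde\alpha,v,r,h$ in the same way from the second run, using its own durations.

Monotonicity and the Cauchy–Schwarz inequality give, for almost every $t$,
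$$\begin{aligned}
\frac{d}{dt}\|X-Y\|^2&\le-2\alpha\langle g-h,u\rangle-2\tilde\alpha\langle h-g,v\rangle\\
&\le2\alpha s(r^p-s^p)+2\tilde\alpha r(s^p-r^p)=E+\tilde E,
\end{aligned} \tag{3.1}$$
where
$$E=(2\alpha-1)s(r^p-s^p)-\tfrac12(r-s)(r^p-s^p)$$
and $\tilde E$ is obtained by exchanging the two runs. Let $q=\min\{r,3s\}^p$. We claim that
$$E\le(2\alpha-1)s(q-s^p). \tag{3.2}$$
This is clear if $r\le3s$. If $r>3s$, it follows from $s(r^p-q)\le\frac12(r-s)(r^p-s^p)$.

On $I_k$, the function $s$ is constant, $2\alpha-1$ has integral zero, and the positive part of $2\alpha-1$ has integral $\ell_k/4$. Writing $\operatorname{osc}$ for the supremum minus the infimum, we obtain
$$\int_{I_k}E\,dt\le\frac{\ell_ks_k}{4}\operatorname{osc}_{I_k}q\le\frac{p\,3^{p-1}}4s_k\operatorname{osc}_{I_k}r .$$
Since $r$ is nonincreasing, its oscillations sum to at most $r_1$. Also, by (3.2), the integral of $E$ over any part of $I_k$ is at most $3^ps_k^2$, which tends to zero. Therefore
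$$\limsup_{t\to\infty}\int_0^tE\le\tfrac14p\,3^{p-1}s_1r_1 .$$
The same bound holds for $\tilde E$, and integrating (3.1) proves the lemma. ∎

Lemma 3.1 shows that two runs with short steps stay close in the limit, however many steps remain. The next lemma controls a single step.

**Lemma 3.2.** *For every $k\ge1$,*
$$\|w_k\|^2+\|v_k-u_k\|^2\le p\|w_{k-1}\|^2. \tag{3.3}$$
*Let $\kappa=1/(8p^{3/2})$. If $s_k>0$ and $\|w_{k-1}\|\le\kappa s_k$, then for every unit vector $e$,*
$$\|w_k\|_e^2\le\big(1+2p^3\|e_k-e\|^2\big)\|w_{k-1}\|_e^2. \tag{3.4}$$

*Proof.* Put $\Delta=v_k-u_k=w_{k-1}-w_k$. We may assume $\Delta\ne0$. Integrating the Jacobian of $\varphi$ along $[u_k,v_k]$ shows that $h_k-g_k$ is a positive multiple of $G\Delta$. Here $G$ is a weighted average of the matrices $G_{e'}$, over the directions $e'$ of the points of this segment. In particular, $I\preceq G\preceq pI$. Monotonicity gives $\langle G\Delta,w_k\rangle\ge0$, and expanding $\langle Gw_{k-1},w_{k-1}\rangle$ yields (3.3).

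Under the additional hypothesis, (3.3) shows that $\|w_k\|$ and $\|\Delta\|$ are at most $s_k/(8p)$. Each direction $e'$ above satisfies $\|e'-e_k\|\le2\|\Delta\|/s_k$, so
$$\|G-G_e\|\le p\|e_k-e\|+2p\|\Delta\|/s_k .$$
It follows that
$$\begin{aligned}
\|w_{k-1}\|_e^2-\|w_k\|_e^2&\ge\|\Delta\|^2-2\|G-G_e\|\,\|\Delta\|\,\|w_k\|\\
&\ge\tfrac12\|\Delta\|^2-2p\|e_k-e\|\,\|\Delta\|\,\|w_k\|\\
&\ge-2p^2\|e_k-e\|^2\|w_k\|^2 .
\end{aligned}$$
Since $\|w_k\|^2\le p\|w_{k-1}\|_e^2$, we obtain (3.4). ∎

By (3.4), measuring a step in a slightly wrong norm has a cost quadratic in the error of direction. By (2.3), changing the norm has a linear cost. The following lemma turns a bound on the total cost into a modulus of continuity.

**Lemma 3.3.** *Assume (1.3) and let $\nu\in\{1,3\}$. Suppose that for each $S\in(0,R]$ there are unit vectors $\bar e_k$, $k\in J(S)$, such that*
$$\sum_{k\in J(S)}\|e_k-\bar e_k\|^2+\sum_{k,k+1\in J(S)}\|\bar e_{k+1}-\bar e_k\|\le C(R/S)^{1/\nu}. \tag{3.5}$$
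*Then $\|P(x^0)-P(y^0)\|\le CR/\log^\nu(R/\delta)$.*

*Proof.* Let $M\ge1$ and $\sigma=R/M$, and let $K$ be the number of indices with $s_k>\sigma$. By (2.1), $s_k\le R$. So $\{1,\dots,K\}$ is the union of the stages $J(2^i\sigma)$ with $i\ge0$ and $2^i\sigma<R$.

Let $j\le K$, and suppose that $\|w_k\|\le\kappa\sigma$ for all $k<j$. Then (3.4) applies to the first $j$ steps, and we use it with $e=\bar e_k$. By (2.3) and (3.5), those of these steps that lie in $J(S)$ multiply $\|w\|^2$ by at most $p\exp(C(R/S)^{1/\nu})$. Since $R/S\ge1$, the factor $p$ can be absorbed into the exponent. Summing the geometric series over $S=2^i\sigma$ gives
$$\|w_j\|\le\delta\exp(C_1M^{1/\nu}) \tag{3.6}$$
with $C_1$ depending only on $p$.

Choose $C_2$ such that $C_1M^{1/\nu}+\log(M/\kappa)\le C_2M^{1/\nu}$ for all $M\ge1$, and put $L=\log(R/\delta)$. If $L<C_2$, the assertion follows from the bound $\|P(x^0)-P(y^0)\|\le2R+\delta$, a consequence of (2.1).

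Otherwise take $M=(L/C_2)^\nu$. The right side of (3.6) is then at most $\kappa\sigma$, and induction on $j$ gives $\|w_K\|\le\kappa\sigma$. Moreover $s_{K+1}\le\sigma$, and $r_{K+1}\le2\sigma$ by (3.3). Lemma 3.1, applied to the runs from $x^K$ and $y^K$, yields
$$\|P(x^0)-P(y^0)\|\le C\sigma=CC_2^\nu R/L^\nu. \qquad ∎$$

We can now prove the first upper bound in (1.4).

**Theorem 3.4.** *Let $\mathcal M$ be maximal monotone, and assume (1.3). Then*
$$\|P(x^0)-P(y^0)\|\le\frac{CR}{\log(R/\delta)} .$$

*Proof.* By (2.1), $|J(S)|\le R^2/S^2$. By (2.2), the sum of $\|e_{k+1}-e_k\|^2$ within a stage is at most $2p\log2$. The Cauchy–Schwarz inequality gives
$$\sum_{k,k+1\in J(S)}\|e_{k+1}-e_k\|\le\sqrt{2p\log2}\;R/S .$$
Thus (3.5) holds with $\bar e_k=e_k$ and $\nu=1$. ∎

*Remark 3.5.* Theorem 3.4 needs no Lipschitz condition or error bound, and its constant is independent of $n$ and $\lambda$. It therefore holds uniformly over problems on which the iterates converge arbitrarily slowly.

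## 4. Application to the multipliers of the pth-order ALM

In this section, we recall how the $p$th-order ALM fits into (1.1), and show that convexity raises the exponent of the logarithm from $1$ to $3$.

### 4.1. The multipliers as a proximal run

Let $f:\mathbb R^d\to\mathbb R$ be convex, let $\mathcal X$ be closed and convex, and let $A\in\mathbb R^{n\times d}$. For the problem
$$\min\{f(z)\mid Az=b,\ z\in\mathcal X\}, \tag{4.1}$$
the $p$th-order ALM of [4] with penalty parameter $\beta>0$ is
$$\begin{cases}
z^k\in\arg\min_{z\in\mathcal X}\Big\{f(z)+\langle\mu^{k-1},Az-b\rangle+\dfrac{\beta^{1/p}}{1+1/p}\|Az-b\|^{1+1/p}\Big\},\\[2mm]
\mu^k=\mu^{k-1}+\varphi^{-1}\big(\beta(Az^k-b)\big).
\end{cases} \tag{4.2}$$
We assume that the subproblems are solvable and that the negative dual function
$$\psi(\mu)=\sup_{z\in\mathcal X}\{\langle\mu,b-Az\rangle-f(z)\}$$
has a minimizer. The optimality condition in (4.2) says that $z^k$ attains the supremum defining $\psi(\mu^k)$. Hence
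$$\varphi(\mu^{k-1}-\mu^k)=\beta(b-Az^k)\in\beta\,\partial\psi(\mu^k).$$
So the multipliers form a run of (1.1) with $\mathcal M=\partial\psi$, as observed in [4, 10].

Conversely, every function $\psi(\mu)=\max_i\{\langle q_i,\mu\rangle-c_i\}$ with finitely many pieces comes from a linear program (4.1). One takes $f(z)=\sum_ic_iz_i$, the unit simplex as $\mathcal X$, $b=0$, and the vectors $-q_i$ as the columns of $A$.

### 4.2. Stability for convex functions

We return to the notation of Section 2, with $\mathcal M=\partial\psi$ for a closed proper convex function $\psi$. Convexity helps in two ways. The stages are shorter, by the usual descent argument. In addition, (2.2) has an averaged version for distant indices.

**Lemma 4.1.** *Assume (1.3). Then $|J(S)|\le1+2^pR/S$. Moreover, for all $i\le j$ in $J(S)$,*
$$\sum_{k=i}^j\|e_k-e_i\|^2\le4p\,(j-i)\log(s_i/s_j). \tag{4.3}$$

*Proof.* The subgradient inequality gives
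$$\sum_{k=i+1}^js_k^{p+1}\le\psi(x^i)-\psi(x^j)\le\sum_{k=i+1}^j\langle g_i,u_k\rangle. \tag{4.4}$$
By (2.1), the middle term is also at most $\psi(x^i)-\min\psi\le s_i^pR$. Hence $(j-i)S^{p+1}\le(2S)^pR$, which proves the first claim.

Comparing the outer terms of (4.4) and dividing by $s_i^p$ gives
$$\frac12\sum_{k=i+1}^js_k\|e_k-e_i\|^2\le\sum_{k=i+1}^js_k\big(1-(s_k/s_i)^p\big).$$
Now (4.3) follows from $S<s_k\le2S$ and $1-(s_k/s_i)^p\le p\log(s_i/s_j)$. ∎

With the choice $\bar e_k=e_k$, the first claim would give the exponent $2$. To reach $3$, we keep the norm fixed on blocks of iterations.

**Theorem 4.2.** *Let $\mathcal M=\partial\psi$, and assume (1.3). Then*
$$\|P(x^0)-P(y^0)\|\le\frac{CR}{\log^3(R/\delta)} .$$
*In particular, this bound holds for the limiting multipliers of two runs of (4.2) whose initial multipliers satisfy (1.3), with $\Omega^*$ the dual solution set.*

*Proof.* Let $J=J(S)$ be a nonempty stage with $S\le R$. Put $m=\lceil|J|^{1/3}\rceil$ and $q=\lfloor|J|/m\rfloor$. Divide $J$ into consecutive blocks $B_1,\dots,B_q$, each with between $m$ and $2m$ elements, and put $B_{q+1}=\emptyset$. Let $i_j$ be the first index of $B_j$, and set $\bar e_k=e_{i_j}$ for $k\in B_j$.

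Let $\Lambda_j$ be the logarithm of the ratio of the largest to the smallest step in $B_j\cup B_{j+1}$. Summing over odd and even $j$ separately gives $\sum_j\Lambda_j\le2\log2$. By (4.3),
$$\sum_{k\in B_j\cup B_{j+1}}\|e_k-e_{i_j}\|^2\le16pm\Lambda_j. \tag{4.5}$$
So the first sum in (3.5) is at most $Cm$.

For $j<q$, average the inequality
$$\|e_{i_{j+1}}-e_{i_j}\|^2\le2\|e_k-e_{i_j}\|^2+2\|e_k-e_{i_{j+1}}\|^2$$
over $k\in B_{j+1}$. By (4.5), this gives $\|e_{i_{j+1}}-e_{i_j}\|^2\le32p(\Lambda_j+\Lambda_{j+1})$. By the Cauchy–Schwarz inequality, the second sum in (3.5) is at most $C\sqrt q$.

Finally, Lemma 4.1 gives
$$m+\sqrt q\le3|J|^{1/3}\le C(R/S)^{1/3}.$$
Thus Lemma 3.3 applies with $\nu=3$. ∎

## 5. Worst-case examples

In this section, we prove the lower bounds in (1.4). We first prescribe two runs and then find a problem that produces them. This use of interpolation is standard in performance estimation [12, 13].

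It suffices to treat small $\delta/R$, since $\mathcal M=0$ covers the remaining range. The examples extend to higher dimensions by letting the operator vanish in the additional coordinates. Each construction has a parameter $\epsilon>0$, which is small in terms of $p$. Constants are independent of $\epsilon$ until it is fixed at the end of the proof.

### 5.1. A variational inequality in $\mathbb R^3$

The first run will follow a slow spiral. Because $p>1$, a point slightly farther from the axis turns more slowly and falls behind. A monotone perturbation cancels most of this lag and, at the same time, lifts the second run to another height.

**Theorem 5.1.** *For all sufficiently small $\delta/R$, there are a Lipschitz continuous monotone mapping $F:\mathbb R^3\to\mathbb R^3$ and points $x^0,y^0$ such that, for $\mathcal M=F$,*
$$\|x^0-P(x^0)\|\le R,\qquad\|x^0-y^0\|\le\delta,\qquad\|P(x^0)-P(y^0)\|\ge\frac{cR}{\log(R/\delta)} .$$

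*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and call the two components the horizontal part and the height. Let $m\ge1/\epsilon$ be an integer, and put $\theta=1/m$ and $N=2m^2$. Define
$$b=\theta^2+\mathrm i\,\theta\sqrt{1-\theta^2},\qquad B(\zeta,t)=(b\zeta,0).$$
Then $|b|=\theta$, and $\langle Bz,z\rangle=\|Bz\|^2=\theta^2|\zeta|^2$ for $z=(\zeta,t)$.

*Step 1: the two runs.* A run of (1.1) for $B$ that starts off the vertical axis keeps its height. Its horizontal parts are nonzero, tend to $0$, and satisfy
$$\zeta_{k-1}=(1+t_kb)\zeta_k,\qquad t_k=|b\zeta_k|^{1/p-1}. \tag{5.1}$$
Let $x^k=(\xi_k,0)$, $k\ge0$, be the run with $\xi_N=m$. Its earlier terms are defined by reading (5.1) backward. For $k\le N$ we have $t_k\le1$ and $1\le|1+t_kb|^2\le1+3\theta^2$. Hence
$$m\le|\xi_k|\le21m,\qquad 1/21\le t_k\le1\qquad(k\le N).$$

For $0\le k\le N$, put
$$\tau_k=\begin{cases}\epsilon\theta(1+\epsilon\theta)^{k-m^2},&k\le m^2,\\ \epsilon\theta+\epsilon^2\theta^2(k-m^2),&k\ge m^2,\end{cases}\qquad\rho_k=\min\{\tau_k,\epsilon\theta\},$$
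$$\chi_k=(1+\theta\rho_k)\exp(\mathrm i\theta\tau_k),\qquad y^k=(\chi_k\xi_k,\tau_k).$$
For $k>N$, continue $\{y^k\}$ as a run for $B$. We use the notation of Section 2 for these sequences. The definitions give $\tau_0\le\exp(-\epsilon m/2)$, $\epsilon^2\le\tau_N\le2\epsilon^2$, and $\|w_k\|\le C\tau_k$ for $k\le N$. They also give
$$0\le\rho_k-\rho_{k-1}\le\tau_k-\tau_{k-1}\le\epsilon\theta\rho_k\qquad(1\le k\le N). \tag{5.2}$$

*Step 2: the perturbation.* For $1\le k\le N$, let $q_k=h_k-By^k$. We claim that
$$\|q_k\|\le C\epsilon\theta^2,\qquad\langle q_k,w_k\rangle>0. \tag{5.3}$$
By (5.2), $v_k=(\chi_k(\xi_{k-1}-\xi_k),0)+O(\epsilon\theta\rho_k)$. The mapping $\varphi$ is homogeneous, commutes with rotations, and is Lipschitz on bounded sets. Therefore
$$q_k=(|\chi_k|^{p-1}-1)By^k+O(\epsilon\theta\rho_k).$$
Since $p>1$, the coefficient $|\chi_k|^{p-1}-1$ lies between $c\theta\rho_k$ and $C\theta\rho_k$. This proves the first claim. Next,
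$$\langle By^k,w_k\rangle=|\chi_k\xi_k|^2\operatorname{Re}\big(\bar b(1-\chi_k^{-1})\big)\ge m^2\operatorname{Im}(b)\sin(\theta\tau_k)\ge\tau_k/4 .$$
Hence $\langle q_k,w_k\rangle\ge(c-C\epsilon)\theta\rho_k\tau_k>0$.

*Step 3: separation.* We claim that, for $1\le k\le N$ and $j\ne k$, the horizontal distances from $y^k$ to $x^j$ and to $y^j$ are at least an absolute constant $c_0>0$.

Let $\{\zeta_j\}$ be either $\{\xi_j\}$, or the sequence that equals $\chi_N\xi_j$ for $j\le N$ and the horizontal part of $y^j$ for $j\ge N$. In both cases $\zeta_{j-1}=(1+t'_jb)\zeta_j$ with $t'_j>0$, and $1/21\le t'_j\le2$ whenever $|\zeta_j|\ge m/2$. Also $|\zeta_k|\ge m$.

If $|\zeta_j|<m/2$, then $|\zeta_j-\zeta_k|\ge m/2$. Otherwise, each step between $j$ and $k$ decreases the modulus by at least $\theta/42$ and turns clockwise through an angle in $[c\theta,2\theta]$. If $|j-k|>m/2$, the moduli differ by at least $1/84$. If $|j-k|\le m/2$, the total angle lies in $[c\theta,1]$, so $|\zeta_j-\zeta_k|\ge m\sin(c\theta)$.

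Thus $|\zeta_j-\zeta_k|$ is bounded below by an absolute constant in all cases. For indices $j\le N$, both choices of $\zeta_j$ lie within $C\epsilon^2$ of the horizontal part of $y^j$. The claim follows.

*Step 4: interpolation.* Let $\Gamma$ be the set of all pairs $(x^k,g_k)$ and $(y^k,h_k)$ with $k\ge1$. Each has the form $(z,Bz)$, apart from the $N$ exceptional pairs $(y^k,By^k+q_k)$. Take two members $(z,g),(z',g')$ of $\Gamma$, and put $Q=\langle g-g',z-z'\rangle$.

- If neither is exceptional, then $Q=\|g-g'\|^2$.
- If $\{z,z'\}=\{x^k,y^k\}$ with $k\le N$, then $Q\ge\langle q_k,w_k\rangle>0$.
- For all other distinct members, the horizontal distance $D$ is at least $c_0$ and the heights differ by at most $1$. By (5.3), $Q\ge\theta^2D^2-C\epsilon\theta^2(D+1)\ge\theta^2c_0^2/2$.

The set $\Gamma$ is bounded, and the second case occurs finitely often. So there is $\sigma>0$ such that
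$$\langle g-g',z-z'\rangle\ge\sigma\|g-g'\|^2 \tag{5.4}$$
throughout $\Gamma$. Equivalently, $z\mapsto z-2\sigma g$ is well defined and nonexpansive. By Kirszbraun's theorem [6], a nonexpansive map from a subset of $\mathbb R^3$ into $\mathbb R^3$ has a nonexpansive extension $U$ to all of $\mathbb R^3$. The graph of $F=(I-U)/(2\sigma)$ contains $\Gamma$ and satisfies (5.4), so $F$ is monotone and Lipschitz continuous.

Both sequences are therefore runs for $F$, with $P(x^0)=0$ and $P(y^0)=(0,\tau_N)$. We have
$$\|x^0\|\le21m,\qquad\|w_0\|\le C\exp(-\epsilon m/2),\qquad\tau_N\ge\epsilon^2 .$$
Now fix $\epsilon$, take $m=\lceil(2/\epsilon)\log(R/\delta)\rceil$, and scale by $R/(21m)$. ∎

### 5.2. A linear program with two multipliers

Here the first run is almost straight, with a small oscillation in its direction. The difference of the two runs rotates at half the frequency of this oscillation and grows by parametric resonance. As the difference grows, we lower the frequency to preserve convexity.

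**Theorem 5.2.** *For all sufficiently small $\delta/R$, there are a maximum $\psi$ of finitely many affine functions on $\mathbb R^2$ and points $x^0,y^0$ such that, for $\mathcal M=\partial\psi$,*
$$\|x^0-P(x^0)\|\le R,\qquad\|x^0-y^0\|\le\delta,\qquad\|P(x^0)-P(y^0)\|\ge\frac{cR}{\log^3(R/\delta)} .$$

*Proof. Step 1: the two runs.* Let $N\ge\epsilon^{-6}$ be even. For $0\le k\le N$, put
$$\tau_k=\max\{\epsilon^{-2}N^{-1/3},\,2k/N-1\},\qquad a_k=\epsilon^2\tau_k,\qquad\omega_k=\frac1{\epsilon^3N\tau_k^2}.$$
These numbers satisfy
$$a_k\le\epsilon^2,\qquad\omega_k\le\epsilon a_k,\qquad a_k^2\omega_k=\frac\epsilon N,\qquad\frac1N\le\frac1{N\tau_k}=\epsilon a_k\omega_k. \tag{5.5}$$
Let $d_N=\epsilon^4$, let $\theta_N$ be an angle to be chosen below, and define
$$\theta_{k-1}=\theta_k-\omega_k,\qquad d_{k-1}=\Big(1-\frac2{N\tau_k}\Big)^2d_k .$$
Since $0\le\tau_k-2/N\le\tau_{k-1}$, backward induction gives $d_k\le\epsilon^4\tau_k^2$. Also $\tau_k=\epsilon^{-2}N^{-1/3}$ for $k\le N/2$. Hence
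$$d_k\omega_k\le\epsilon/N,\qquad d_0\le\exp(-2\epsilon^2N^{1/3}). \tag{5.6}$$

Define the first run by $x^N=0$ and $x^{k-1}=x^k+s_ke_k$, where
$$s_k^p=2-k/N,\qquad e_k=(\cos\alpha_k,\sin\alpha_k),\qquad\alpha_k=-a_k\cos2\theta_k .$$
Define the second by $y^k=x^k+w_k$, where
$$w_k=d_k(1+\eta a_k\sin4\theta_k)\,\gamma(\theta_k),\qquad\gamma(\theta)=(p^{-1/2}\cos\theta,\sin\theta),\qquad\eta=\frac{p-1}{8\sqrt p}.$$
Then $d_k/(2\sqrt p)\le\|w_k\|\le2d_k$. Adding $\pi$ to $\theta_N$ preserves $e_N$ and reverses $w_N$. By the intermediate value theorem, we can choose $\theta_N$ so that $\langle e_N,w_N\rangle=0$.

*Step 2: equal indices.* We claim that
$$\|h_k-g_k\|\le C\epsilon/N,\qquad\langle h_k-g_k,w_k\rangle\ge0\qquad(1\le k\le N). \tag{5.7}$$
Drop the index $k$, and put $\Delta=w_{k-1}-w_k=v_k-u_k$. By (5.5), each of $d_{k-1}/d-1$, $a_{k-1}-a$ and $\omega^2$ is $O(\epsilon a\omega)$. Taylor's formula gives
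$$\Delta=-d\omega\big[(1+\eta a\sin4\theta)\gamma'+4\eta a\cos(4\theta)\gamma+O(\epsilon a)\big].$$
With (5.6), this proves the first claim. Next,
$$G_e=\begin{pmatrix}p&0\\0&1\end{pmatrix}+(p-1)\alpha\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(a^2),$$
so that
$$\langle G_e\gamma,\gamma\rangle=1+O(a),\qquad\langle G_e\gamma',\gamma\rangle=-8\eta a\cos^22\theta+O(a^2).$$
Consequently,
$$\langle G_e\Delta,\gamma\rangle=d\omega a\big[8\eta\cos^22\theta-4\eta\cos4\theta+O(\epsilon)\big]=d\omega a\,[4\eta+O(\epsilon)].$$
Finally, $h-g=s^{p-1}G_e\Delta+O(\|\Delta\|^2)$, where $1\le s\le2$ and $\|\Delta\|^2=O(\epsilon d\omega a)$. Since $\eta>0$ and $w_k$ is a positive multiple of $\gamma$, the second claim follows.

*Step 3: different indices.* We claim that, for $1\le j,k\le N$,
$$\|e_j-e_k\|^2\le C\epsilon\frac{|j-k|}N,\qquad d_j\|g_j-g_k\|\le C\epsilon\frac{|j-k|}N. \tag{5.8}$$
As $\{d_k\}$ is increasing, we may assume $k<j$. Since $\{\omega_k\}$ is nonincreasing,
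$$\|e_j-e_k\|\le|\alpha_j-\alpha_k|\le2\epsilon^2\frac{j-k}N+2a_k\min\{1,\omega_k(j-k)\}. \tag{5.9}$$
Squaring and using $\min\{1,t\}^2\le t$ and (5.5) gives the first claim.

For the second, note that $\|g_j-g_k\|\le(j-k)/N+2\|e_j-e_k\|$. If $\tau_k\ge\tau_j/2$, then $d_j\omega_k\le4d_j\omega_j\le4\epsilon/N$. Otherwise $\tau_k\le\tau_j-\tau_k$, so $a_k\le2\epsilon^2(j-k)/N$. In either case (5.9) gives the claim.

*Step 4: interpolation.* Put $\psi_N=0$ and $\psi_{k-1}=\psi_k+s_k\big(s_k^p+\frac1{4N}\big)$. For $1\le k\le N$, define the affine functions
$$\ell_k(z)=\psi_k+\langle g_k,z-x^k\rangle,\qquad\tilde\ell_k(z)=\ell_k(z)+\langle h_k-g_k,z-y^k\rangle,$$
whose gradients are $g_k$ and $h_k$. Let $\psi$ be the maximum of these $2N$ functions and the zero function. We have
$$\ell_j(x^j)-\ell_k(x^j)=\begin{cases}\displaystyle\sum_{i=j+1}^ks_i\Big(s_i^p-\langle g_k,e_i\rangle+\frac1{4N}\Big),&j<k,\\[3mm]\displaystyle\sum_{i=k+1}^js_i\Big(\langle g_k,e_i\rangle-s_i^p-\frac1{4N}\Big),&j>k.\end{cases}$$
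In the first sum, $s_i^p\ge\|g_k\|$. In the second, (5.8) gives
$$\langle g_k,e_i\rangle-s_i^p=\frac{i-k}N-\frac12s_k^p\|e_i-e_k\|^2\ge\frac1{2N}.$$
Thus $\ell_j(x^j)-\ell_k(x^j)\ge|j-k|/(4N)$ in both cases.

Let $z\in\{x^j,y^j\}$ and $k\ne j$. Then $\|z-y^k\|\le3|j-k|$, so (5.7) and (5.8) yield
$$\ell_j(z)-\max\{\ell_k(z),\tilde\ell_k(z)\}\ge\frac{|j-k|}{4N}-\|g_j-g_k\|\|w_j\|-3|j-k|\,\|h_k-g_k\|>0 .$$
Moreover, $\tilde\ell_j(y^j)=\ell_j(y^j)$, and $\tilde\ell_j(x^j)\le\ell_j(x^j)$ by (5.7). For $j<N$ we have $\ell_j(z)>0$, because $\psi_j\ge1$. For $j=N$ we have $\ell_N(z)=0$, by the choice of $\theta_N$.

So $\ell_j$ is active at $x^j$ and $\tilde\ell_j$ is active at $y^j$. This gives $g_j\in\partial\psi(x^j)$ and $h_j\in\partial\psi(y^j)$. Also $\psi(x^N)=\psi(y^N)=0=\min\psi$. Both sequences are therefore runs for $\partial\psi$, and they stop at $x^N$ and $y^N$. They satisfy
$$\|x^0-x^N\|\le2N,\qquad\|w_0\|\le2\exp(-2\epsilon^2N^{1/3}),\qquad\|w_N\|\ge\frac{\epsilon^4}{2\sqrt p}.$$
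Now fix $\epsilon$, let $N$ be the least even integer not below $\epsilon^{-6}\log^3(R/\delta)$, and scale by $R/(2N)$. ∎

By Section 4.1, these runs are multiplier sequences of the $p$th-order ALM for a linear program over a simplex in which $A$ has two rows. Theorems 3.4, 4.2, 5.1 and 5.2 together prove (1.4).

### 5.3. A fixed problem

The preceding examples depend on $\delta$. We now show that the exponents cannot be improved even when the problem is fixed. Put $\nu=1$ for the class of maximal monotone operators and $\nu=3$ for the class of subdifferentials. For an operator in the class and a compact set $\mathcal K$, let
$$W(\delta)=\sup\{\|P(x)-P(y)\|:\ x\in\mathcal K,\ \|x-y\|\le\delta\}.$$

**Theorem 5.3.**

*(i) For every such operator and set, $W(\delta)\log^\nu(1/\delta)\to0$ as $\delta\to0$.*

*(ii) Let $H$ be a positive function with $H(\delta)\to0$ as $\delta\to0$. There are an operator in the class, a compact set $\mathcal K$, and a sequence $\delta_i\to0$ with*
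$$W(\delta_i)\ge H(\delta_i)/\log^\nu(1/\delta_i).$$
*One can take $n=3$ for $\nu=1$ and $n=2$ for $\nu=3$. In particular, $P$ need not be Hölder continuous of any order on bounded sets.*

*Proof.* (i) By (3.3), $T$ is $\sqrt p$-Lipschitz. The continuous functions $\operatorname{dist}(T^k(x),\Omega^*)$ decrease to zero pointwise. By Dini's theorem, for any $R>0$ there is $k$ for which this distance is at most $R$ on $\mathcal K$. Since $P=P\circ T^k$, Theorems 3.4 and 4.2 give
$$W(\delta)\le\frac{CR}{\log^\nu\big(R/(p^{k/2}\delta)\big)}$$
for small $\delta$. Hence $\limsup_{\delta\to0}W(\delta)\log^\nu(1/\delta)\le CR$, and $R$ is arbitrary.

(ii) Suppose that $R_i\le1$ and a sufficiently small $\epsilon_i$ have been chosen. We can then take $\delta_i\le\min\{R_i,1/i\}$ so small that the limits in the corresponding example are at a distance
$$D_i\ge2H(\delta_i)/\log^\nu(1/\delta_i).$$
By (2.1), both runs of this example stay within $2R_i$ of the limit of the first run, and all their steps have length at most $2R_i$. It remains to combine the examples into one problem.

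*Case 1 ($\nu=1$).* Follow both runs of the $i$th example until they are within $D_i/4$ of their limits. Let $\Gamma_i$ be the finite set of pairs $(x^k,g_k)$ and $(y^k,h_k)$ used up to that point. Each $(z,g)\in\Gamma_i$ has $g\ne0$, so $\langle g,z\rangle>0$ by (5.4) and $F(0)=0$. The height of $g$ is nonpositive, because the heights of the runs never decrease. Thus $\langle g,z-z'\rangle>0$ for every $z'$ in the half-axis $Z=\{0\}\times[0,\infty)$.

Choose $R_{i+1}$ so small that $\langle g-g',z-z'\rangle>0$ whenever
$$(z,g)\in\Gamma_1\cup\dots\cup\Gamma_i,\qquad\|z'\|\le2R_{i+1},\qquad\|g'\|\le(2R_{i+1})^p .$$
Then the union of $Z\times\{0\}$ and all the $\Gamma_i$ is monotone. Let $\mathcal M$ be a maximal monotone extension of it. The runs for $\mathcal M$ agree with the retained parts of the old runs, and the old limits lie in $Z\subseteq\Omega^*$. By (2.1), the new limits are at least $D_i/2$ apart.

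*Case 2 ($\nu=3$).* Choose points $z_i$ on the unit circle with $\rho_i=\inf_{j\ne i}\|z_i-z_j\|>0$, and put $R_i=\rho_i^2/10$. Move the $i$th example rigidly so that $x^N$ goes to $z_i$ and the direction $(1,0)$ goes to the direction $z_i$. Call the resulting function $\psi^{(i)}$.

Every nonconstant affine piece of $\psi^{(i)}$ is nonpositive at $z_i$, and its normalized gradient $e$ satisfies $\|e-z_i\|\le C\epsilon_i$. Choose $\epsilon_i$ so that $C\epsilon_i\le\rho_i/4$. For $j\ne i$ and $\|z-z_j\|\le\rho_j^2/4$,
$$\langle e,z-z_i\rangle\le-\frac12\|z_j-z_i\|^2+\frac{\rho_i}4\|z_j-z_i\|+\frac{\rho_j^2}4\le0 .$$
Hence $\psi^{(i)}$ vanishes on the disc of radius $\rho_j^2/4$ about $z_j$.

The functions $\psi^{(i)}$ are nonnegative and uniformly Lipschitz, and $\psi^{(i)}(z_i)=0$. So $\psi=\sup_i\psi^{(i)}$ is finite and convex, and it agrees with $\psi^{(j)}$ on the $j$th disc. Both runs of the $j$th example lie in the interior of this disc, so they are runs for $\partial\psi$.

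In both cases the starting points lie in a compact set, which proves the inequality. The last assertion follows by taking $H(\delta)=1/\log(1/\delta)$. ∎

## 6. Conclusion

We have determined how stably the $p$th-order PPA selects a solution. For every $p>1$, the nonexpansive dependence of the classical method on its starting point is replaced by the worst-case modulus $R/\log(R/\delta)$. For convex minimization and for the multipliers of the $p$th-order ALM, the modulus is $R/\log^3(R/\delta)$. Neither exponent can be improved for a fixed problem.

Our analysis assumes that the subproblems are solved exactly, and we have not optimized the dependence of the constants on $p$. The case of general monotone operators in the plane remains open: the results above place its worst-case modulus between the two orders in (1.4).
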